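# Optimal Covariate Balance in Federated Experiments under Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment is more precise when its test and control groups have similar covariates. Designs that achieve this read the participants' covariates, which are often as sensitive as their outcomes. We determine how much balance is compatible with differential privacy (DP). For $n$ covariate vectors in the Euclidean unit ball of any dimension, $\varepsilon\le1$ and $\delta\le n^{-2}$, the optimal subgaussian variance parameter of the imbalance is $\Theta(\min\{n,\log(1/\delta)/\varepsilon^2\})$ if assignments are public. It drops to $\Theta(\min\{n,\log(1/\delta)/\varepsilon\})$ if each assignment stays with its participant. The lower bounds allow a trusted curator, while the upper bounds use only secure aggregation. Under local DP the optimum is $\Theta(n)$, the same as for coin flipping. Our design also satisfies the variance bound of the non-private Gram–Schmidt Walk design, with the same leading factor and a larger ridge penalty. This yields unbiased private estimates of the average treatment effect and finite-sample confidence intervals that benefit from the covariates.

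## 1 Introduction

Experimenters have long used what they know about their units to decide who is treated. Blocking, matching and rerandomization all make the two groups resemble each other before treatment. The Gram–Schmidt Walk design (Harshaw et al., 2024) gives this idea a strong guarantee. For covariates $x_1,\dots,x_n$ in the unit ball, it draws assignments $z_i\in\{\pm1\}$ such that $\sum_i z_ix_i$ has variance $O(1)$ in every direction, where coin flipping can give $n$. The resulting estimate of the average treatment effect (ATE) is as precise as if the covariates had been regressed out.

Chen et al. (2023) introduced federated experiment design under distributed DP, in which the server sees only noisy sums computed by secure aggregation (SecAgg). Their assignment is completely randomized, so the leading term of their confidence intervals (CIs) is the full outcome variance. Reducing that term by design requires assignments that depend on private data.

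This creates two difficulties. The server must coordinate the assignments without seeing the covariates. Moreover, a balanced assignment itself leaks information, because a nearly vanishing signed sum relates each user's covariates to everyone else's.

In this work, we find the optimal trade-off between balance and privacy and attain it without a trusted server. We contribute the following.

* We characterize the optimal imbalance up to universal constants (Theorem 3.5). It does not depend on the dimension.

  | Trust model | Assignments | Optimal imbalance |
  |---|---|---|
  | Central or distributed | concealed | $\Theta(\min\{n,\ \log(1/\delta)/\varepsilon\})$ |
  | Central or distributed | public | $\Theta(\min\{n,\ \log(1/\delta)/\varepsilon^2\})$ |
  | Local | either | $\Theta(n)$ |

  With concealed assignments, the standard deviation scales as $\varepsilon^{-1/2}$, whereas privately releasing a sum incurs error of order $\varepsilon^{-1}$. For small $\varepsilon$, covariates can therefore be balanced more accurately than they can be summed.

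* One protocol attains both upper bounds and the Gram–Schmidt Walk variance bound, with privacy entering only through the ridge penalty (Corollary 3.3). It uses $O(\sqrt n)$ rounds in any dimension. A variant uses $O(\log n)$ rounds and is optimal in low dimension.

* We obtain an unbiased private ATE estimator and a finite-sample CI that spends no privacy budget on second moments (Section 4.2).

### 1.1 Related Works

**Private causal inference.** We use the trust model of Chen et al. (2023). Recent work studies private adaptive Neyman allocation with regression adjustment (arXiv:2612.46313) and balancing weights in private learning (Lee and Chen, 2026). These works choose treatment probabilities or reweight existing data. To our knowledge, no earlier private design has an imbalance that is bounded independently of the dimension and polylogarithmic in $n$, even with a trusted curator.

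**Vector balancing.** Banaszczyk's (1998) theorem is equivalent to the existence of $O(1)$-subgaussian signed sums (Dadush et al., 2019). Non-private samplers include the Gram–Schmidt Walk (Bansal et al., 2019) and an Ising model (Guo et al., 2026). Our clipped linear feedback is in the spirit of the self-balancing walk (Alweiss et al., 2021).

The closest private result is due to Dupré la Tour (2026). For $n$ vectors in $[0,1]^d$, it gives $\ell_\infty$ discrepancy $O(\sqrt d+\varepsilon^{-1}\mathrm{polylog}(nd))$ under pure DP. That algorithm is central, may take exponential time, and protects one matrix entry. We protect a user's whole vector, in the Euclidean setting and under approximate DP. Like the lower bound in that paper, our bound for public assignments uses the fact that a private output reveals little about a random input bit.

**Joint privacy.** Privacy with concealed assignments is the joint DP of Kearns et al. (2014). Broadcasting noisy dual variables is the standard route to it in convex programming (Hsu et al., 2016; Chen and Chua, 2024), where the constraint violations scale as $1/\varepsilon$. We use that architecture, but must also control the error from rounding to signs. Our privacy analysis is related to amplification by subsampling (Kasiviswanathan et al., 2011).

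## 2 Problem Setup and Preliminaries

User $i\in[n]$ holds covariates $x_i\in\mathbb R^d$ with $\|x_i\|\le1$ and fixed potential outcomes $y_i(+1),y_i(-1)\in[-R,R]$. Let $X$ be the matrix with rows $x_i^\top$, and let $H=X^\top X$. A *design* draws $z\in\{\pm1\}^n$, and user $i$ then observes $Y_i=y_i(z_i)$. Put
$$\tau_i=y_i(+1)-y_i(-1),\qquad \mu_i=\frac{y_i(+1)+y_i(-1)}2,\qquad \Delta_{\mathsf s}=\frac1n\sum_i\tau_i .$$
The Horvitz–Thompson estimator of the sample ATE $\Delta_{\mathsf s}$ satisfies
$$\frac2n\sum_i z_iY_i=\Delta_{\mathsf s}+\frac2n\langle\mu,z\rangle. \tag{1}$$

Coin flipping gives $\mathbb E\langle\mu,z\rangle^2=\|\mu\|^2$. For any $\eta>0$, the Gram–Schmidt Walk design gives $\mathbb E\langle\mu,z\rangle^2\le(1+\eta)\mathcal L_{1/\eta}(\mu)$, where
$$\mathcal L_\lambda(\mu)=\min_\beta\big\{\|\mu-X\beta\|^2+\lambda\|\beta\|^2\big\}=\lambda\,\mu^\top(\lambda I+XX^\top)^{-1}\mu$$
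is the ridge regression loss.

Throughout, $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $L=\log(n/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 2.1 (Imbalance).** A design has *imbalance at most $v$* if, for every $X$, there is an event $\mathcal E$ of probability at least $1-\delta$ (on a possibly enlarged probability space) such that
$$\mathbb E\big[e^{\langle u,X^\top z\rangle}\mathbf 1_{\mathcal E}\big]\le e^{v\|u\|^2/2}\qquad\text{for all }u\in\mathbb R^d .$$

For unit vectors $u$ and $t>0$, this implies
$$\Pr\{|\langle u,X^\top z\rangle|\ge t\}\le2e^{-t^2/(2v)}+\delta. \tag{2}$$

### 2.1 Secure aggregation and DP

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. Let $\Pi$ denote everything the server sees.

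**Definition 2.2 (Private designs).** A protocol is *$(\varepsilon,\delta)$-DP with public assignments* if the laws of $(\Pi,z)$ are $(\varepsilon,\delta)$-close on any two datasets differing in one user. It is *$(\varepsilon,\delta)$-DP with concealed assignments* if, for every $i$, the laws of $(\Pi,(z_j)_{j\ne i})$ are $(\varepsilon,\delta)$-close on any two datasets differing in user $i$.

The first notion applies when the server knows the groups. The second applies when, for example, each device switches a feature on or off by itself. We consider three trust models.

* **Central.** A curator draws $z$ from $X$, and $\Pi$ is empty.
* **Local.** Users have independent private coins and interact with the server in the clear, so $\Pi$ contains all messages. User $i$ computes $z_i$ from $x_i$, her coins and $\Pi$.
* **Distributed.** In each round the server makes a broadcast, each user forms a bounded vector $m_i$, and the server learns only the *noisy sum* $\sum_im_i+N(0,s^2I)$.

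As in Chen et al. (2023), the users in the distributed model generate the noise jointly and follow the protocol. Section 4.1 implements noisy sums by SecAgg over a finite group.

We use basic composition and the Gaussian mechanism (Dwork and Roth, 2014). The latter says that $N(m,s^2I)$ and $N(m',s^2I)$ are $(\varepsilon,\delta)$-close whenever $s\ge C\|m-m'\|\sqrt L/\varepsilon$.

## 3 A Distributed DP Framework for Covariate Balance

The protocol alternates between rounding and correcting. Each user secretly rounds a fractional assignment to one of two values near $\pm1$. The server then broadcasts a small linear correction that cancels most of the imbalance caused by the rounding. The two values approach $\pm1$ geometrically, so later roundings rarely change a sign.

Let $C_1$ be a large universal constant, and then let $\kappa_0\le1$ be a sufficiently small one. The inputs are $\kappa\in(0,\kappa_0]$ and $\lambda$, subject to
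$$\sigma^2:=L/\kappa^2\le\lambda\le n .$$
Define
$$K=\lceil\log_2(3n/\lambda)\rceil,\qquad B=C_1\sqrt{L/\lambda}\le C_1\kappa\le\tfrac1{12},$$
$$\lambda_k=2^k\lambda,\qquad \sigma_k=\frac{\sigma}{k+1},\qquad B_k=2^{-k}B .$$
Set $A_k=1-2B_k$ for $k<K$ and $A_K=1$. Write $[\,\cdot\,]_b$ for clipping to $[-b,b]$.

> **Algorithm 1: Covariate balancing with distributed DP**
>
> Each user sets $p_{0,i}=0$. For $k=0,\dots,K$:
>
> 1. **Local rounding.** User $i$ draws $q_{k,i}\in\{\pm A_k\}$ with mean $p_{k,i}$ and sets $a_{k,i}=q_{k,i}-p_{k,i}$. If $k=K$, she takes $z_i=q_{K,i}$ and stops.
> 2. **Aggregation.** The server runs Algorithm 2 or Algorithm 3 (the same one at every stage) and broadcasts the result $\bar\theta_k$.
> 3. **Correction.** User $i$ sets $p_{k+1,i}=q_{k,i}-[\langle x_i,\bar\theta_k\rangle]_{B_k}$.

We have $1-3B_k\le|p_{k+1,i}|\le1-B_k\le A_{k+1}$. Hence the next rounding is well defined and has variance at most $6B_k$. Given the past, the coordinates of $a_k$ are therefore independent and satisfy
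$$\mathbb Ea_{k,i}=0,\qquad|a_{k,i}|\le2,\qquad\mathbb Ea_{k,i}^2\le v_k\le2^{-k}, \tag{3}$$
where $v_0=1$ and $v_k=12B\,2^{-k}$ for $k\ge1$. Telescoping gives
$$z_i=\sum_{k\le K}a_{k,i}-\sum_{k<K}[\langle x_i,\bar\theta_k\rangle]_{B_k}. \tag{4}$$

The first solver is an averaged Chebyshev-type iteration. It never estimates $H$, which is why its accuracy does not depend on $d$.

> **Algorithm 2: Dimension-free solver at stage $k$**
>
> Let $T=T_k=\max\{2,\lceil\sqrt{n/\lambda_k}\rceil\}$ and $\theta_0=0$. Let $c_0=\frac12$ and $c_j=1$ for $j\ge1$. For $t=0,\dots,T-1$, broadcast $\theta_t$, collect
> $$N_t=\sum_ix_i\big(a_{k,i}-[\langle x_i,\theta_t\rangle]_{B_k}\big)+g_t,\qquad g_t\sim N(0,T\sigma_k^2I),$$
> and set $\theta_{t+1}=\frac2{\lambda_kT^2}\sum_{j\le t}c_j(t+1-j)N_j$.
>
> Return $\bar\theta_k=\sum_{t<T}w_t\theta_t$, where $w_t=2c_t(T-t)/T^2$.

The second solver uses one round per stage. It requires $\lambda\ge C\sqrt{L(d+L)}/\varepsilon$ for a sufficiently large $C$.

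> **Algorithm 3: One-round solver at stage $k$**
>
> Once, before stage 0, collect the sum of the matrices $x_ix_i^\top$ with the $(\varepsilon,\delta)$ Gaussian mechanism. Symmetrize it, add $\lambda I$, and let $\tilde H$ be the positive part.
>
> At stage $k$, collect $N=X^\top a_k+g$ with $g\sim N(0,\sigma_k^2I)$. Return $\bar\theta_k=(\tilde H+\lambda_kI)^{-1}N$.

The total number of rounds is $\sum_kT_k=O(\sqrt{n/\lambda})$ with Algorithm 2, and $K+1=O(\log n)$ with Algorithm 3.

### 3.1 Privacy of Algorithm 1

**Theorem 3.1.** *With Algorithm 2, the design is $(C\kappa^2,\delta)$-DP with concealed assignments and $(C\kappa,\delta)$-DP with public assignments. With Algorithm 3, the same holds after adding $(\varepsilon,\delta)$ for the release of $\tilde H$.*

The proof is in Appendix A.1 and rests on two effects. First, the multipliers $a_{k,i}$ are secret and centered, so their first-order contribution to the likelihood ratio averages out. Second, stage $k\ge1$ changes a sign with probability $O(2^{-k})$, which allows less noise at later stages. The variances $\sigma_k^2$ are summable, so no factor depending on the number of stages is lost.

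### 3.2 Balance guarantees

**Theorem 3.2.** *With either solver, $z$ and $-z$ have the same law, and the imbalance is at most $C\lambda$. Moreover, for every $\mu\in\mathbb R^n$,*
$$\mathbb E\langle\mu,z\rangle^2\le\Big(1+C\sqrt{L/\lambda}+C\sigma^2/\lambda\Big)\mathcal L_{6\lambda}(\mu).$$

The proof is in Appendix A.2.

**Parameter selection.** Write $\bar\varepsilon=\varepsilon$ for concealed assignments and $\bar\varepsilon=\varepsilon^2$ for public assignments. Apply the two theorems with $\kappa=c\sqrt{\bar\varepsilon}$ and with $(\varepsilon/2,\delta/2)$ in place of $(\varepsilon,\delta)$. This gives the following.

**Corollary 3.3.** *Let $0<\eta\le1$ and suppose that*
$$\lambda=CL\Big(\frac1{\eta\bar\varepsilon}+\frac1{\eta^2}\Big)\le n .$$
*There is a distributed $(\varepsilon,\delta)$-DP design with $O(\sqrt{n/\lambda})$ rounds and imbalance $O(\lambda)$, under which $z$ is symmetric and*
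$$\mathbb E\langle\mu,z\rangle^2\le(1+\eta)\,\mathcal L_{6\lambda}(\mu)\qquad\text{for all }\mu .$$
*If $\lambda$ is increased by $C\sqrt{dL}/\varepsilon$ and remains at most $n$, then $O(\log n)$ rounds suffice.*

Since $\mathcal L_{6\lambda}(\mu)\le\|\mu\|^2$, uninformative covariates cost at most a factor $1+\eta$ relative to coin flipping. The extra term needed for $O(\log n)$ rounds changes $\lambda$ only by a constant factor when $d\le L$ (concealed) or $d\le L/\varepsilon^2$ (public).

A union bound on the event $\mathcal E$ also gives $\|X^\top z\|_\infty=O(\sqrt{\lambda\log(2d)})$ with probability at least $0.99-\delta$. This is a private form of Banaszczyk's bound.

### 3.3 Optimality

The lower bounds need only one covariate.

**Theorem 3.4.** *Let $d=1$ and $S=\sum_ix_iz_i$.*

1. *For every central $(\varepsilon,\delta)$-DP design and every integer $1\le t\le n/6$, some $x\in\{-1,0,1\}^n$ satisfies*
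$$\Pr\{|S|\ge t\}\ge c\exp\big(-C(t\sqrt{\bar\varepsilon}+t^2/n)\big)-n\delta .$$
2. *For every local $(\varepsilon,\delta)$-DP design with $\delta\le1/4$ and any number of rounds, some $x\in\{0,1\}^n$ satisfies $\mathbb ES^2\ge n/10$.*

Combining the upper and lower bounds gives our main result.

**Theorem 3.5.** *There is a universal $n_0$ such that the following holds for all $n\ge n_0$, $d\ge1$, $0<\varepsilon\le1$ and $0<\delta\le n^{-2}$. In both the central and the distributed model, the optimal imbalance of an $(\varepsilon,\delta)$-DP design is*
$$\Theta\Big(\min\Big\{n,\frac{\log(1/\delta)}{\varepsilon}\Big\}\Big)\quad\text{with concealed assignments,}$$
$$\Theta\Big(\min\Big\{n,\frac{\log(1/\delta)}{\varepsilon^2}\Big\}\Big)\quad\text{with public assignments.}$$
*In the local model it is $\Theta(n)$.*

The proofs are in Appendices A.3 and A.4.

In the same parameter range, taking $t$ of order $\min\{\bar\varepsilon^{-1/2},\sqrt n\}$ in Theorem 3.4 gives $\mathbb ES^2\ge c\min\{n,1/\bar\varepsilon\}$ for some $x$. Since $\mathcal L_\lambda(x)\le\lambda$, the ridge penalty in Corollary 3.3 is optimal for fixed $\eta$ up to a factor $O(L)$. We do not know whether that factor is needed for second moments alone. We have not optimized the constants, and we do not claim that the numbers of rounds are optimal.

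## 4 Discrete Mechanisms and ATE Inference

### 4.1 Noisy sums from SecAgg

We treat SecAgg (Bonawitz et al., 2017) as revealing only the sum of the users' messages modulo $M$.

**Proposition 4.1.** *Let $m_i\in[-b,b]^D$ and $0<\delta'\le1/2$. One call to SecAgg, with $O(\log(nD(1+b/s)/\delta'))$ bits per coordinate, gives the server a vector within total variation $\delta'$ of $N(\sum_im_i,s^2I)$. The server's view is a function of this vector.*

**Proof.** Put $s_0=s/\sqrt n$ and $\rho=\delta's_0/(2nD)$. In each coordinate, user $i$ draws $g_i\sim N(0,s_0^2)$ and submits the integer nearest to $(m_i+g_i)/\rho$, modulo an odd $M$. The server decodes the sum in the symmetric range, multiplies by $\rho$, and adds a uniform $U\in(-\rho/2,\rho/2)$. The result determines both the modular sum and $U$.

First ignore wraparound and condition on $g_2,\dots,g_n$. The rounded value of user 1 plus $U$ has the density of $N(m_1,s_0^2)$ averaged over grid cells. This is within total variation $\rho/s_0$ of that Gaussian. The other rounding errors shift the result by at most $n\rho/2$, which costs at most $n\rho/(2s_0)$ more. Over all coordinates the total is at most $\delta'/2$.

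Wraparound has probability at most $\delta'/2$ once $M\rho/2\ge nb+n\rho+s\sqrt{2\log(4D/\delta')}$. $\square$

These errors add over rounds. Run the design with $\delta/5$ in place of $\delta$, and make the total error at most $\delta/(5n^3)$. Corollary 3.3 and the upper bounds in Theorem 3.5 then hold with $O(\log(nd/\delta))$ bits per coordinate. The discretization commutes with negation, so $z$ remains exactly symmetric. We state the remaining results for exact noisy sums.

### 4.2 Estimation and non-asymptotic coverage guarantees

After running the design of Corollary 3.3, collect one more noisy sum and set
$$\hat\Delta=\frac2n\Big(\sum_iz_iY_i+g\Big),\qquad g\sim N(0,s^2),\quad s=CR\sqrt L/\varepsilon .$$
The server does not need to know the assignments to do this.

**Theorem 4.2.** *The whole experiment is $(2\varepsilon,2\delta)$-DP for covariates and outcomes together, under the same notion as the design. The estimator is unbiased for $\Delta_{\mathsf s}$, and*
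$$\mathrm{Var}(\hat\Delta)\le\frac{4(1+\eta)}{n^2}\mathcal L_{6\lambda}(\mu)+\frac{CR^2L}{n^2\varepsilon^2}.$$

**Proof.** Unbiasedness and the variance bound follow from (1) and Corollary 3.3. For privacy, condition on the view in Definition 2.2 at the end of the design. This fixes $\sum_{j\ne i}z_jY_j$. On either neighboring dataset, the rest of the final sum is a mixture of laws $N(m,s^2)$ with $|m|\le R$. Any two such laws are $(\varepsilon,\delta)$-close, and hence so are any two mixtures of them. Composition finishes the proof. $\square$

For a CI we use the hull construction of Kuchibhotla et al. (2024). Let $0<\alpha<1$ and $J=\lceil4\log(2/\alpha)\rceil$. Assume that $J$ divides $n$ and that $\lambda\le n/J$. Split the users uniformly at random into $J$ equal blocks, and run the experiment independently in each to obtain $\hat\Delta_1,\dots,\hat\Delta_J$. Each user takes part once, so the privacy guarantee is unchanged.

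**Theorem 4.3.** *The interval $[\min_j\hat\Delta_j,\max_j\hat\Delta_j]$ contains $\Delta_{\mathsf s}$ with probability at least $1-\alpha$. With $S_\tau^2=\frac1n\sum_i(\tau_i-\Delta_{\mathsf s})^2$, its expected width is at most*
$$CJ^{3/2}\Big(\frac{S_\tau}{\sqrt n}+\frac{\sqrt{\mathcal L_{6\lambda}(\mu)}}n+\frac{R\sqrt L}{n\varepsilon}\Big).$$

The proof is in Appendix A.5. For example, suppose effects are constant and $\mu=X\beta$ for an unknown $\beta$ with $\|\beta\|\le R$. For fixed $\alpha$ and $\eta$, the width is then $O(R\sqrt L/(n\varepsilon))$ in every dimension. The difference-in-means interval under complete randomization can have width of order $R/\sqrt n$ on the same data.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

For Algorithm 3, composition lets us fix $\tilde H$. We then regard each stage as having $T_k=1$ round, with broadcast $\theta_0=0$.

**Reduction to one user.** Fix user $i$, call her covariate $x$, and drop the index $i$. Condition on the rounding coins of all other users. Let $\theta_{k,t}$ be the broadcast in round $t$ of stage $k$, and put
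$$b_{k,t}=[\langle x,\theta_{k,t}\rangle]_{B_k},\qquad W_{k,t}=x(a_k-b_{k,t})+g_{k,t}.$$
By induction over rounds, each broadcast and each message of another user is a function of the earlier $W_{k,t}$, and this function does not depend on $x$. So $(\Pi,(z_j)_{j\ne i})$ is a fixed function of $W=(W_{k,t})$. It suffices to prove privacy of $W$ in the concealed case and of $(W,z)$ in the public case.

**The likelihood ratio.** Let $Q$ be the law of the noise $(g_{k,t})$ alone. A value of $W$, together with $x$, determines every $b_{k,t}$ and every correction $[\langle x,\bar\theta_k\rangle]_{B_k}$. Let $\mathbb E^W$ denote expectation over the user's rounding chain when the corrections are fixed at these values. (This is not a conditional expectation given $W$.) The fixed corrections are bounded by $B_k$, so (3) and (4) hold under $\mathbb E^W$.

Multiply the Gaussian densities of the rounds by the rounding probabilities, and sum over rounding paths. The density of $W$ with respect to $Q$ is then $\Lambda\cdot\mathbb E^W\Xi$, where
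$$\log\Lambda=-\sum_{k,t}\frac{b_{k,t}\langle x,W_{k,t}\rangle+\frac12b_{k,t}^2\|x\|^2}{T_k\sigma_k^2},$$
$$\Xi=\exp\sum_{k<K}\Big(a_kU_k-\frac{a_k^2\|x\|^2}{2\sigma_k^2}\Big),\qquad U_k=\sum_t\frac{\langle x,W_{k,t}+b_{k,t}x\rangle}{T_k\sigma_k^2}.$$
Both $\Lambda$ and $U_k$ are functions of $(x,W)$. For a suitable universal $C_2$, call $W$ *typical for $x$* if
$$|\log\Lambda|\le C_2\kappa^2\qquad\text{and}\qquad|U_k|\le C_2\kappa(k+1)\ \text{ for all }k<K. \tag{5}$$

**Typicality.** Let $W$ be generated by any covariate $x^*$ in the unit ball, possibly different from $x$. We claim that $W$ is typical for $x$ with probability at least $1-\delta/2$. We use the fact that $\|W_{k,t}-g_{k,t}\|\le2+B$.

The variable $U_k$ differs by at most $3/\sigma_k^2$ from a centered Gaussian of variance at most $1/\sigma_k^2$. We have $K\le CL$ and $\sigma^{-2}=\kappa^2/L$. So, with probability at least $1-\delta/4$, every $k<K$ satisfies
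$$|U_k|\le\frac{C\sqrt L\,(k+1)}\sigma+\frac{3(k+1)^2}{\sigma^2}\le C\kappa(k+1).$$

Similarly, $-\log\Lambda$ differs by at most $3\sum_kB_k/\sigma_k^2\le C\kappa^2$ from
$$\sum_{k,t}\frac{b_{k,t}\langle x,g_{k,t}\rangle}{T_k\sigma_k^2}.$$
Each $b_{k,t}$ is determined before $g_{k,t}$ is drawn. This sum is therefore a martingale with conditionally Gaussian increments, whose conditional variances total at most $\sum_kB_k^2/\sigma_k^2\le CB^2/\sigma^2$. With probability at least $1-\delta/4$, its absolute value is at most $CB\sqrt L/\sigma\le C\kappa^2$. This proves the claim.

**Concealed assignments.** Fix $W$ typical for $x$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ and (3) give
$$\mathbb E^W\big[e^{2a_kU_k}\mid a_0,\dots,a_{k-1}\big]\le\exp\big(2\cdot2^{-k}U_k^2e^{4|U_k|}\big).$$
Choose $\kappa_0$ so that $e^{4C_2\kappa_0}\le3/2$. By (5),
$$\mathbb E^W\Xi^2\le\exp\Big(C\kappa^2\sum_k(k+1)^2(3/4)^k\Big)\le e^{C\kappa^2}. \tag{6}$$
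In the other direction, Jensen's inequality gives
$$\mathbb E^W\Xi\ge\exp\Big(-\sum_k\frac{2^{-k}}{2\sigma_k^2}\Big)\ge e^{-C\kappa^2}. \tag{7}$$
By (5)–(7), the density at every typical $W$ lies in $[e^{-C\kappa^2},e^{C\kappa^2}]$.

Now take two covariates $x,x'$. Under either one, $W$ is typical for both with probability at least $1-\delta$. On that event the two densities have ratio at most $e^{C\kappa^2}$. This proves the concealed guarantee.

**Public assignments.** Take as reference measure the product of $Q$ and a uniform sign. The density of $(W,z)$ at $(W,o)$, for $o\in\{\pm1\}$, is $2\Lambda\,\mathbb E^W[\Xi\,\mathbf 1_{z=o}]$.

For typical $W$, (6) and (7) give $\mathbb E^W(\Xi-1)^2\le C\kappa^2$. By (4), $|\mathbb E^Wz|\le2B\le C\kappa$. Hence
$$\big|2\,\mathbb E^W[\Xi\,\mathbf 1_{z=o}]-1\big|\le2\,\mathbb E^W|\Xi-1|+|\mathbb E^Wz|\le C\kappa .$$
For small $\kappa_0$, the density thus lies in $[e^{-C\kappa},e^{C\kappa}]$. We conclude as in the concealed case. $\square$

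### A.2 Proof of Theorem 3.2

Negate all rounding outcomes and all stage noises, keeping $\tilde H$ fixed. Clipping is odd, so this preserves the law of the run and negates $z$. This proves symmetry.

Put $\delta_*=\delta/n^3$. For Algorithm 2, set $\tilde H=H$. For Algorithm 3, recall that a $d\times d$ standard Gaussian matrix has norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$. By the condition on $\lambda$, the noise matrix has norm at most $\lambda$ except with probability $\delta_*/3$. We condition on such a value of $\tilde H$. For both solvers we then have
$$H\preceq\tilde H\preceq H+2\lambda I,\qquad\|\tilde H\|\le3n\le\lambda_K. \tag{8}$$

We first describe the solvers without clipping.

**Lemma A.1.** *Run either solver at stage $k$ on input $a$, omitting the clipping. Every broadcast vector has the form $P(\tilde H)X^\top a+\zeta$, where $\zeta\sim N(0,V(\tilde H))$ depends only on that stage's noise. For $0\le h\le\|\tilde H\|$, the scalar functions $P,V$ satisfy*
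$$0\le P(h)\le\min\{1/\lambda_k,\,2/h\},\qquad V(h)\le4\sigma_k^2/\lambda_k^2. \tag{9}$$
*For the returned vector, put $r(h)=1-hP(h)$. Then also*
$$0\le r(h)\le\min\Big\{1,\frac{2\lambda_k}h\Big\},\qquad r(h)^2\le\frac{4\lambda_k}{4\lambda_k+h},\qquad hV(h)\le\frac{48\sigma_k^2}{4\lambda_k+h}. \tag{10}$$

**Proof.** Within this proof, write $\lambda,\sigma$ for $\lambda_k,\sigma_k$. For Algorithm 3, $P=1/(\lambda+h)$ and $V=\sigma^2/(\lambda+h)^2$, and the bounds are immediate.

For Algorithm 2, put $\gamma=2/(\lambda T^2)$. Then $\theta_1=\gamma N_0/2$ and $\theta_{t+1}-2\theta_t+\theta_{t-1}=\gamma N_t$ for $t\ge1$, where $N_t=X^\top a-H\theta_t+g_t$. On an eigenspace of $H$ with eigenvalue $h\le n$, write $\gamma h=4\sin^2\varphi$ with $0\le\varphi\le\pi/4$. Solving the recurrence gives $\theta_t=P_t(h)X^\top a+\zeta_t$ on that eigenspace, where
$$P_t(h)=\frac{2\sin^2(t\varphi)}h,\qquad\zeta_t=\gamma\sum_{j<t}c_j\frac{\sin(2(t-j)\varphi)}{\sin2\varphi}\,g_j .$$
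Values at $h=0$ are defined by continuity.

Since $|\sin(m\psi)|\le m|\sin\psi|$ for integers $m\ge0$, every $t\le T$ has $P_t\le\gamma t^2/2\le1/\lambda$. Clearly $P_t\le2/h$. Each coordinate of $\zeta_t$ has variance at most $\gamma^2T^3\cdot T\sigma^2=4\sigma^2/\lambda^2$. This proves (9) for the iterates. The weights $w_t$ are nonnegative and sum to one, so (9) also holds for $\bar\theta$.

The definition of $\theta_T$ gives
$$\lambda\theta_T=\sum_tw_tN_t=X^\top a-H\bar\theta+\sum_tw_tg_t. \tag{11}$$
Since $w_t\le2/T$, the last term has coordinate variance at most $2\sigma^2$. Comparing noise terms in (11) gives $h^2V(h)\le(2+\sqrt2)^2\sigma^2\le16\sigma^2$. Using this for $h\ge2\lambda$, and (9) for $h\le2\lambda$, proves the third bound in (10).

Comparing coefficients of $X^\top a$ in (11) gives
$$r(h)=\lambda P_T(h)=\Big(\frac{\sin T\varphi}{T\sin\varphi}\Big)^2,\qquad\text{where}\quad\frac h\lambda=2T^2\sin^2\varphi .$$
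This proves the first bound in (10).

For the second bound, suppose first that $T\varphi\le\pi$. Euler's product for the sine gives
$$0\le\frac{\sin T\varphi}{T\sin\varphi}=\prod_{j\ge1}\frac{1-T^2\varphi^2/(\pi j)^2}{1-\varphi^2/(\pi j)^2}\le e^{-(T^2-1)\varphi^2/6}.$$
Since $T\ge2$, we get $r^2\le e^{-T^2\varphi^2/2}\le e^{-h/(4\lambda)}\le4\lambda/(4\lambda+h)$. If instead $T\varphi>\pi$, then $T\sin\varphi\ge2$. So $h\ge8\lambda$, and $r^2\le4\lambda^2/h^2\le4\lambda/(4\lambda+h)$. $\square$

**Clipping is unlikely.** At each stage, feed the actual $a_k$ and the actual noise to the unclipped solver. Any resulting broadcast $\theta^\circ$ satisfies
$$\langle x_i,\theta^\circ\rangle=\sum_ja_{k,j}\langle x_j,P(\tilde H)x_i\rangle+\langle x_i,\zeta\rangle .$$
Given the past, the terms of the sum are independent, centered and bounded by $2/\lambda_k$. By (3), (8) and (9), their total variance is at most $v_k\sup_hhP(h)^2\le2\cdot4^{-k}/\lambda$. The Gaussian term has variance at most $4\cdot4^{-k}/\lambda$, because $\sigma^2\le\lambda$. Bernstein's inequality therefore gives
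$$\Pr\Big\{|\langle x_i,\theta^\circ\rangle|>C2^{-k}\big(\sqrt{u/\lambda}+u/\lambda\big)\Big\}\le4e^{-u}.$$

There are $O(n^2)$ pairs of a user and a broadcast. Take $u=CL$ and recall that $\lambda\ge L$. If $C_1$ is large enough, all these inner products lie within their clipping levels, except with probability $\delta_*/3$. On that event, induction over rounds shows that the clipped and unclipped solvers agree.

From now on, let $P_k,V_k,r_k,\zeta_k$ describe the vector returned at stage $k$. Set $P_K=V_K=0$, $\zeta_K=0$ and $r_K=1$. By (4), on the event above $z$ equals
$$z^\circ=\sum_{k=0}^K\Big(a_k-XP_k(\tilde H)X^\top a_k-X\zeta_k\Big).$$
The vector $z^\circ$ is defined on every run, and (3) always holds. We can therefore analyze $z^\circ$ without conditioning on the absence of clipping.

**Second moments.** Let $\tilde X$ be $X$ with the rows of $(\tilde H-H)^{1/2}$ appended, so that $\tilde X^\top\tilde X=\tilde H$. Put $G=\tilde X\tilde X^\top$, and pad vectors in $\mathbb R^n$ with zeros. Then
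$$\langle\mu,z^\circ\rangle=\sum_k\Big(\langle r_k(G)\mu,a_k\rangle-\langle\tilde X^\top\mu,\zeta_k\rangle\Big).$$
These terms are martingale differences in the order $a_0,\zeta_0,a_1,\dots$. Hence
$$\mathbb E\langle\mu,z^\circ\rangle^2\le\mu^\top F(G)\mu,\qquad F(h)=\sum_k\big(v_kr_k(h)^2+hV_k(h)\big). \tag{12}$$

Let $f(h)=4\lambda/(4\lambda+h)$. By (10), $r_0^2\le f$, and
$$\sum_khV_k(h)\le\frac{48\sigma^2}{4\lambda+h}\sum_{k\ge0}\frac1{(k+1)^2}\le\frac{20\sigma^2}\lambda f(h).$$
The bound $r_k\le\min\{1,2\lambda_k/h\}$ also holds for $k=K$, by (8). Splitting the next sum at $2^k=h/(2\lambda)$ gives
$$\sum_{k=1}^K2^{-k}r_k(h)^2\le\min\{1,8\lambda/h\}\le3f(h).$$
Thus $F\le(1+36B+20\sigma^2/\lambda)f$. By (8),
$$\mu^\top f(G)\mu=\min_\beta\big\{\|\mu-\tilde X\beta\|^2+4\lambda\|\beta\|^2\big\}\le\mathcal L_{6\lambda}(\mu). \tag{13}$$

Exceptional events of total probability at most $\delta_*$ contribute at most $n\delta_*\|\mu\|^2$ to $\mathbb E\langle\mu,z\rangle^2$. We have $\mathcal L_{6\lambda}(\mu)\ge\|\mu\|^2/n$ and $n^2\delta_*\le1/n\le\sigma^2/\lambda$. So this contribution is at most $(\sigma^2/\lambda)\mathcal L_{6\lambda}(\mu)$, which proves the second-moment bound.

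**Subgaussian imbalance.** Write
$$X^\top z^\circ=\sum_{k,i}a_{k,i}\xi_{k,i}-\sum_kH\zeta_k,\qquad\xi_{k,i}=(I-HP_k(\tilde H))x_i .$$
The vectors $\xi_{k,i}$ are deterministic and lie in the row space of $X$, which has dimension at most $n$. They have norm at most 3, because $I-HP_k(\tilde H)=r_k(\tilde H)+(\tilde H-H)P_k(\tilde H)$. Define
$$\Gamma=\sum_{k,i}v_k\,\xi_{k,i}\xi_{k,i}^\top+\sum_k\mathrm{Cov}(H\zeta_k),\qquad\hat\Gamma=\sum_{k,i}a_{k,i}^2\,\xi_{k,i}\xi_{k,i}^\top .$$
For $\mu=Xu$, the number $\langle u,\xi_{k,i}\rangle$ is the $i$-th coordinate of $r_k(G)\mu$. The calculation in (12)–(13) therefore gives $u^\top\Gamma u\le C\mathcal L_{6\lambda}(Xu)\le C\lambda\|u\|^2$.

To bound $\hat\Gamma$, we use the matrix Freedman inequality (Tropp, 2011). Consider a martingale of symmetric $n\times n$ matrices started at zero, with increments of norm at most $b$ and predictable quadratic variation of norm at most $w$. Its final largest eigenvalue exceeds $t$ with probability at most $n\exp(-t^2/(2w+2bt/3))$.

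Apply this on the row space of $X$ to the increments $(a_{k,i}^2-\mathbb E[a_{k,i}^2\mid\text{past}])\,\xi_{k,i}\xi_{k,i}^\top$. We may take $b=36$ and $w=36\|\Gamma\|\le C\lambda$. Since $\lambda\ge L$, we obtain $\hat\Gamma\preceq C\lambda I$ except with probability $\delta_*/3$.

We finish with a self-normalized bound of the kind in Delyon (2009). Every real $y$ satisfies $e^{y-y^2/2}\le1+y+y^2/2$. For $y\ge0$ this follows from $\log(1+y)\ge y-y^2/2$, and for $y<0$ from $e^y\le1+y+y^2/2$. Thus any centered $Z$ has $\mathbb Ee^{Z-Z^2/2}\le e^{\mathbb EZ^2/2}$.

Apply this successively to $Z=a_{k,i}\langle u,\xi_{k,i}\rangle$, and use the Gaussian moment generating function for each $\zeta_k$. We get
$$\mathbb E\exp\Big(\langle u,X^\top z^\circ\rangle-\tfrac12u^\top\hat\Gamma u\Big)\le\exp\big(\tfrac12u^\top\Gamma u\big).$$
Let $\mathcal E$ be the event that (8) holds, $z=z^\circ$ and $\hat\Gamma\preceq C\lambda I$. It has probability at least $1-\delta_*$. The last display gives $\mathbb E[e^{\langle u,X^\top z\rangle}\mathbf 1_{\mathcal E}]\le e^{C\lambda\|u\|^2}$ for all $u$. $\square$

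### A.3 Proof of Theorem 3.4

**Concealed assignments.** Let $k=\min\{n,\lceil2t/\sqrt\varepsilon\rceil\}$, so that $k\ge2t$. For $\mathcal A\subseteq[k]$, let $\Pr_{\mathcal A}$ denote the design on the input $x=\mathbf 1_{\mathcal A}$.

We can pass from $\mathbf 1_{[k]}$ to $\mathbf 1_{\mathcal A}$ by changing at most $k$ users, none of them in $\mathcal A$. At each step, Definition 2.2 applies to $(z_i)_{i\in\mathcal A}$. Therefore
$$\Pr\nolimits_{\mathcal A}\{|S|\ge t\}\ge e^{-k\varepsilon}\Pr\nolimits_{[k]}\Big\{\Big|\sum_{i\in\mathcal A}z_i\Big|\ge t\Big\}-k\delta .$$

Average over a uniformly random $\mathcal A$. For fixed $z$,
$$\sum_{i\in\mathcal A}z_i=\frac12\sum_{i\le k}z_i+\frac12Z_k,$$
where $Z_k$ is a sum of $k$ independent uniform signs. By symmetry, the absolute value is at least $t$ with probability at least $\Pr\{Z_k\ge2t\}$. The standard binomial lower bound gives $\Pr\{Z_k\ge2t\}\ge ce^{-Ct^2/k}$ for $2t\le k$.

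Finally, $k\varepsilon\le3t\sqrt\varepsilon$ and $t^2/k\le t^2/n+t\sqrt\varepsilon$. So some $\mathcal A$ satisfies the claim.

**Public assignments.** Draw $x$ uniformly from $\{\pm1\}^n$. For fixed $z$ with $x_iz_i=-1$, flipping $x_i$ increases $S$ by 2. Privacy therefore gives, for every set $I$ of integers,
$$\Pr\{x_iz_i=-1,\ S\in I\}\le e^\varepsilon\Pr\{x_iz_i=1,\ S\in I+2\}+\delta .$$
Summing over $i$ gives
$$\mathbb E\big[(n-S)\mathbf 1_{S\in I}\big]\le e^\varepsilon\,\mathbb E\big[(n+S)\mathbf 1_{S\in I+2}\big]+2n\delta .$$
Take $I_j=[-t,t]+2j$ for $0\le j\le t$. On these intervals $S\le3t\le n/2$, so for $j<t$,
$$\Pr\{S\in I_{j+1}\}\ge e^{-\varepsilon-12t/n}\Pr\{S\in I_j\}-4\delta .$$
If $\Pr\{S\in I_0\}<1/2$, then $\Pr\{|S|\ge t\}\ge1/2$. Otherwise, iterating yields
$$\Pr\{S\ge t\}\ge\tfrac12e^{-\varepsilon t-12t^2/n}-4t\delta .$$
In both cases the claim holds on average over $x$, and hence for some $x$.

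**Local designs.** Draw $x$ uniformly from $\{0,1\}^n$. The likelihood of a transcript factors over users. So, given $\Pi$, the users' inputs and coins remain independent across users. Since $|x_iz_i|=x_i$, and taking absolute values cannot increase variance,
$$\mathbb ES^2\ge\sum_i\mathbb E\,\mathrm{Var}(x_iz_i\mid\Pi)\ge\sum_i\mathbb E\,\mathrm{Var}(x_i\mid\Pi).$$
Each term on the right is at least half the Bayes error for guessing $x_i$ from $\Pi$. The laws of $\Pi$ given $x_i=0$ and given $x_i=1$ are $(\varepsilon,\delta)$-close. So that error is at least $(1-\delta)/(1+e^\varepsilon)\ge1/5$. $\square$

### A.4 Proof of Theorem 3.5

Let $\ell=\log(1/\delta)\ge2\log n$, so that $L\le3\ell/2$. Coin flipping is private in every model and has imbalance at most $n$. Together with Corollary 3.3 at $\eta=1$, this gives all the upper bounds.

For the lower bounds, restrict the covariates to a line. A curator can simulate any distributed design, so consider a central design with imbalance $v$. Take
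$$t=\Big\lfloor c'\min\big\{\ell/\sqrt{\bar\varepsilon},\ \sqrt{n\ell},\ n\big\}\Big\rfloor .$$
Choose the constant $c'\le1/6$ small enough that the exponent $E=C(t\sqrt{\bar\varepsilon}+t^2/n)$ in Theorem 3.4 is at most $\ell/4$. For large $n_0$, we have $t\ge1$ and $(n+1)\delta\le2e^{-\ell/2}\le\frac c2e^{-E}$, where $c$ is the constant in that theorem.

Theorem 3.4 and (2) now give $2e^{-t^2/(2v)}\ge\frac c2e^{-E}$. Hence
$$v\ge\frac{ct^2}{1+t\sqrt{\bar\varepsilon}+t^2/n}\ge c\min\Big\{t^2,\frac t{\sqrt{\bar\varepsilon}},n\Big\}\ge c\min\Big\{n,\frac\ell{\bar\varepsilon}\Big\}.$$

For a local design with imbalance $v$, integrating (2) over $0\le t\le n$ gives $\mathbb ES^2\le4v+\delta n^2\le4v+1$. Part 2 of Theorem 3.4 then gives $v\ge cn$. $\square$

### A.5 Proof of Theorem 4.3

Let $m=n/J$, let $\mathcal B_j$ be the $j$-th block, and put $D_j=\sum_{i\in\mathcal B_j}(\tau_i-\Delta_{\mathsf s})$. By (1),
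$$m(\hat\Delta_j-\Delta_{\mathsf s})=D_j+2g_j+2\sum_{i\in\mathcal B_j}\mu_iz_i. \tag{14}$$

**Coverage.** Given the partition, the blocks are independent. The last term of (14) is symmetric and independent of $g_j$. Put $\psi(u)=1-\frac12\Pr\{u+2g_1\ge0\}$, which is nonnegative and nonincreasing. Then
$$\Pr\Big\{\max_j\hat\Delta_j<\Delta_{\mathsf s}\Big\}\le\mathbb E\prod_j\psi(D_j)\le\prod_j\mathbb E\psi(D_j).$$
The second inequality holds because sums over disjoint blocks of a uniformly permuted list are negatively associated (Joag-Dev and Proschan, 1983).

Let $\nu^2=m(1-1/J)S_\tau^2$. The Berry–Esseen theorem for sampling without replacement (Höglund, 1978) bounds the Kolmogorov distance between $D_j$ and $N(0,\nu^2)$ by $C\max_i|\tau_i-\Delta_{\mathsf s}|/\nu\le CR/\nu$. Separately, $\mathbb E|D_j|\le\sqrt2\,\nu$, and the density of $2g_j$ is at most $1/(2s)$. These two facts give
$$\Big|\Pr\{D_j+2g_j\ge0\}-\frac12\Big|\le C\min\Big\{\frac R\nu,\frac\nu s\Big\}\le C\sqrt{\frac Rs}\le\frac1{20},$$
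provided the constant in the definition of $s$ is large enough.

Thus $\mathbb E\psi(D_j)\le0.775\le e^{-1/4}$. The interval therefore lies below $\Delta_{\mathsf s}$ with probability at most $e^{-J/4}\le\alpha/2$. The same argument applies on the other side.

**Width.** The ridge loss of a block is at most that of the full sample. By (14) and Corollary 3.3,
$$\mathbb E(\hat\Delta_j-\Delta_{\mathsf s})^2\le\frac{S_\tau^2}m+\frac{4s^2+8\mathcal L_{6\lambda}(\mu)}{m^2}.$$
The width is at most $2\big(\sum_j(\hat\Delta_j-\Delta_{\mathsf s})^2\big)^{1/2}$. Jensen's inequality gives the stated bound. $\square$
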